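# Computational Limits of Private Learning with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-private learner receives a private sample and a public sample, and has to protect only the former. Alon, Bassily and Moran showed that about $d/\alpha$ public examples suffice to learn any class of VC dimension $d$ to excess error $\alpha$. This is a quadratic saving over the $d/\alpha^2$ examples needed to learn from public data alone. Their algorithm takes exponential time.

We show that polynomial-time learners can lose the entire saving. Assuming only that one-way functions exist, we construct classes of VC dimension $d$ that are agnostically learnable in polynomial time from a nearly optimal number of examples, but for which every efficient semi-private learner needs $\Omega(d/\alpha^2)$ public examples. The bound holds for labeled public examples, for approximate differential privacy, and for any $\mathrm{poly}(d,1/\alpha)$ number of private examples.

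More generally, for every integer $r\ge1$ we give classes whose efficient public sample complexity scales as $1/\alpha^{1+1/r}$. Without a time bound, the only possible rates are $0$ and $1/\alpha$.

## 1 Introduction

In *semi-private learning* [BNS13], a learner gets two samples from the same distribution and must be differentially private with respect to one of them. The other sample is public. Public examples come from people who have waived their privacy, so the goal is to use as few of them as possible.

Alon, Bassily and Moran [ABM19] proved that every class of VC dimension $d$ can be agnostically learned from $\tilde O(d/\alpha)$ public and $\tilde O(d/\alpha^2)$ private examples. A learner that discards the private data needs $\Theta(d/\alpha^2)$ public examples, so private data always saves a factor of about $1/\alpha$. They also showed that $\Omega(1/\alpha)$ public examples can be necessary.

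Their learner enumerates all labelings of the public sample by the class, which takes time exponential in $d$. Some inefficiency is unavoidable, since many classes are hard to learn even without privacy. The meaningful question concerns classes that present no such obstacle:

> *Suppose that a class is agnostically learnable in polynomial time from about $d/\alpha^2$ examples. Can it be semi-privately learned in polynomial time from about $d/\alpha$ public examples, or at least from substantially fewer than $d/\alpha^2$?*

We show that the answer is no.

### Main Results

We call a learner *efficient* if it runs in polynomial time and uses $\mathrm{poly}(d,1/\alpha)$ examples (Definition 2.3). Assume that one-way functions exist, and let $\eta>0$ be an arbitrarily small constant.

1. **No efficient saving.** There are classes $\mathcal H_d$ of VC dimension $d$ such that:
   - $\mathcal H_d$ is efficiently agnostically learnable from $\tilde O(d^{1+\eta}/\alpha^2)$ examples;
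   - every efficient semi-private learner for $\mathcal H_d$ needs $\Omega(d/\alpha^2)$ public examples.

   The lower bound applies to improper learners with labeled public examples, and to privacy parameters as weak as $\epsilon=1$ and $\delta=1/(10n_{\sf priv})$. It holds for every inverse-polynomial $\alpha$, so it excludes every bound of the form $\mathrm{poly}(d)/\alpha^{2-\gamma}$ with $\gamma>0$. Given unbounded time, the same classes can be privately learned from $O(d/\alpha^2)$ private examples and *no* public examples.

2. **Infinitely many rates.** For every integer $r\ge1$ there are classes of VC dimension $d$ for which efficient learners need $\Omega(d/\alpha^{1+1/r})$ public examples, and $O(d^{1+\eta}/\alpha^{1+1/r})$ suffice. The upper bound uses unlabeled public examples and satisfies pure privacy.

   In contrast, without a time bound every VC class needs either no public examples or $\Theta(1/\alpha)$ of them [ABM19, BLM20, HKLM24].

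The first result is the case $r=1$ of Theorems 4.1 and 5.1, and the second is the general case.

### Techniques

We describe the case $r=1$. The examples are grouped into $q^2$ *decks*, one for each point of the plane $\mathbb F_q^2$. Any $d$ examples from a deck together decrypt all the labels in that deck. All decks are generated pseudorandomly from one short seed. The seed also defines a low-degree curve in the plane. The corresponding hypothesis follows the encrypted labels on the $q$ decks along this curve, and is $0$ elsewhere.

**Upper bound.** If the distribution favors many decks on the curve, list decoding recovers the seed. Otherwise the curve's mass lies essentially on a few heavy decks, which can be learned one at a time. Both cases take about $d/\alpha^2$ examples, whatever the value of $q$.

**Lower bound.** Take the uniform distribution over all decks, with the encrypted labels everywhere. This distribution treats the curve like the rest of the plane, so the seed stays hidden. The hypothesis given by the seed nevertheless beats the all-zero hypothesis by about $1/q\approx\alpha$, and the learner has to match this advantage. A tracing argument shows that a private learner gains almost nothing on a deck unless it has nearly $d$ *public* examples from that deck. The public sample spreads evenly over the $q^2$ decks, so its size must be $\Omega(dq^2)$.

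### Related Work

The $\tilde O(d/\alpha)$ upper bound is due to [BNS13, ABM19]. Hopkins, Kane, Lovett and Mahajan [HKLM24] removed its logarithmic factor, again by enumerating labelings. Bassily, Thakkar and Thakurta [BTT18] use a non-private learner as a black box to label public data. Block, Bun, Desai, Shetty and Wu [BBDSW24] ask whether the computational overhead is necessary when non-private learning is tractable. They give semi-private learners with polynomial sample complexity that call an empirical risk minimization oracle. Our classes have efficient *improper* learners, and our lower bound concerns the exponent of $1/\alpha$.

The closest hardness result is that of Bun and Zhandry [BZ16], who separate efficient learning from efficient private learning using order-revealing encryption; see also [Bun20, BCD24]. These works have no public data. Combining such a separation with the public-data-reduction lemma of [ABM19] can only give a bound proportional to $1/\alpha$, which is consistent with the quadratic saving. We know of no earlier lower bound that rules out the saving for a class that is efficiently learnable at a nearly optimal rate.

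Several ingredients are borrowed.

- Spreading a pseudorandom seed over the examples, so that efficient learners need more of them, goes back to Decatur, Goldreich and Ron [DGR99].
- The link between tracing and privacy is due to Dwork et al. [DNRRV09], and our hybrid argument follows linear traitor tracing [CFN94, BSW06]. Moran, Shlimovich and Yan [MSY26] also prove private lower bounds using random relations between pairs of examples.
- We use Shamir's secret sharing [Sha79], an equivocal variant of Naor's commitment [Nao91, DIO98], and the list decoders of Sudan [Sud97] and Parvaresh and Vardy [PV05].

## 2 Preliminaries

### Notation

The domain is $\mathcal X=\{0,1\}^*$, and $\mathcal D$ denotes a distribution over $\mathcal X\times\{0,1\}$. We identify a hypothesis with the set on which it equals $1$. For $A\subseteq\mathcal X$, write
$$p_y(A)=\mathcal D(A\times\{y\}),\qquad \mu(A)=p_1(A)+p_0(A),\qquad \mathsf{gain}(A)=p_1(A)-p_0(A).$$
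The error of $A$ satisfies $\mathsf{err}(A;\mathcal D)=\mathsf{err}(\emptyset;\mathcal D)-\mathsf{gain}(A)$. Thus minimizing error is the same as maximizing gain.

Throughout, $1/\alpha$ is an integer. We fix an integer $r\geq1$ and a rational constant $\eta\in(0,1]$, and set
$$\theta=1+1/r,\qquad \lambda=\lceil d^{\eta/2}\rceil .$$
Hidden constants and polynomials may depend on $r$ and $\eta$. We take $d$ large enough that $5\lambda<d$.

### Definitions

**Definition 2.1 (Differential privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal A(S)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal O]+\delta$$
for all events $\mathcal O$ and all datasets $S,S'$ that differ in one entry.

Integrating over level sets gives, for every $[0,1]$-valued function $\varphi$,
$$\mathbb E\,\varphi(\mathcal A(S))\le e^\epsilon\,\mathbb E\,\varphi(\mathcal A(S'))+\delta. \tag{1}$$

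**Definition 2.2 (Semi-private learner [BNS13, ABM19]).** An $(\alpha,\beta,\epsilon,\delta)$-semi-private learner for $\mathcal H$ is an algorithm $\mathcal A$ with two properties.

1. For every $\mathcal D$, given independent samples $S_{\sf priv}\sim\mathcal D^{n_{\sf priv}}$ and $S_{\sf pub}\sim\mathcal D^{n_{\sf pub}}$, its output has error at most $\inf_{h\in\mathcal H}\mathsf{err}(h;\mathcal D)+\alpha$ with probability at least $1-\beta$.
2. For every fixed public sample $S$, the algorithm $\mathcal A(\cdot,S)$ is $(\epsilon,\delta)$-differentially private.

**Definition 2.3 (Efficient learner).** A learner for a family $(\mathcal H_d)$ receives $d$ and $\alpha$ along with its samples. It is *efficient* if:

1. its sample sizes are functions of $d$ and $\alpha$ that are bounded by $\mathrm{poly}(d,1/\alpha)$;
2. it runs in time polynomial in $d$, $1/\alpha$ and the total length of its examples;
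3. it outputs a description of a hypothesis, which a fixed deterministic polynomial-time algorithm evaluates at any given point.

As in [ABM19], the sample sizes do not depend on the length of the examples. As is customary, our upper bound ignores the finite precision of sampling in the Laplace and exponential mechanisms.

One-way functions are understood to be secure against polynomial-size circuits.

**Lemma 2.4 ([HILL99, GGM86]).** *If one-way functions exist, then there are a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ and a pseudorandom function family $F_s:\{0,1\}^\lambda\to\{0,1\}$, $s\in\{0,1\}^\lambda$. Both are computable in polynomial time. Circuits of size $\mathrm{poly}(\lambda)$ have negligible advantage in distinguishing polynomially many independent outputs of $G$ from uniform strings, or an oracle for $F_s$ with uniform $s$ from a random function.*

**Lemma 2.5 (Private selection [MT07, KLNRS11]).** *Let $\epsilon\le1$. Given $k$ hypotheses and $O(\log(2k)/(\epsilon\alpha^2))$ examples, the exponential mechanism is $(\epsilon,0)$-differentially private. With probability at least $0.97$, it selects a hypothesis whose error is within $\alpha/2$ of the best of the $k$.*

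We also use the following form of the Chernoff bound. If $\hat p$ is the average of $n$ independent Bernoulli($p$) variables, then
$$\Pr\Big[\,\big|\sqrt{\hat p}-\sqrt p\,\big|>\sqrt{L/n}\,\Big]\le2e^{-L}. \tag{2}$$
This follows from the relative-entropy form, since $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$.

**Definition 2.6 (The curve of a seed [PV05]).** Let $q$ be prime. Fix an irreducible $E\in\mathbb F_q[X]$ of degree $\lambda$, computed deterministically in time $\mathrm{poly}(q,\lambda)$ [Sho90]. For $s\in\{0,1\}^\lambda$, let $g_s=\sum_{i=1}^\lambda s_iX^{i-1}$ and $g_{s,k}=g_s^{\,q^k}\bmod E$. The *curve* of $s$ is the $q$-element set
$$\Gamma_s=\{(a,g_{s,0}(a),\dots,g_{s,r-1}(a)):a\in\mathbb F_q\}\subseteq\mathbb F_q^{r+1}.$$

We need list decoding from an arbitrary set of points, so we include the standard proof (cf. [GUV09]).

**Lemma 2.7 (List decoding [Sud97, PV05]).** *Given $N\ge1$ and $Z\subseteq\mathbb F_q^{r+1}$ with $|Z|\le N$, one can list all seeds $s$ with $|\Gamma_s\cap Z|>r\lambda N^{1/(r+1)}$ in time $\mathrm{poly}(q,\lambda,N)$.*

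*Proof.* Let $t=\lfloor N^{1/(r+1)}\rfloor$. If $t\ge q$ there is no such seed, so assume $t<q$. Since $(t+1)^{r+1}>N$, linear algebra gives a nonzero polynomial $Q(X,Y_0,\dots,Y_{r-1})$ that vanishes on $Z$ and has degree at most $t$ in each variable.

Let $s$ be as in the statement. The polynomial $Q(X,g_{s,0},\dots,g_{s,r-1})$ has degree at most $t+rt(\lambda-1)\le r\lambda t$ and has more roots than that, so it is zero. It remains zero after we divide $Q$ by the largest power of $E$ that divides $Q$.

After this division, consider $Q(X,Y,Y^q,\dots,Y^{q^{r-1}})$ as a polynomial in $Y$ over the field $\mathbb F_q[X]/(E)$. It has degree below $q^r$. It is nonzero, because $t<q$ ensures that distinct monomials map to distinct powers of $Y$. The element $g_s$ is one of its roots, and all roots can be found in time $\mathrm{poly}(q,\lambda)$ [Ber70]. ∎

## 3 The Hypothesis Class

**Decks.** For $b\ge1$, let $\mathbb K=\mathbb F_{2^b}$ and $M=2^b-1$, and identify $[M]$ with the nonzero elements of $\mathbb K$. A *random deck* is made of the following independent choices:

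- for each $j\in[M]$, a uniform label $y_j\in\{0,1\}$ together with a uniform polynomial $P_j$ over $\mathbb K$ of degree less than $d$ with $P_j(0)=y_j$;
- for each $(i,j)\in[M]^2$, a uniform mask $w_{ij}\in\mathbb K$.

Put $v_{ij}=P_j(i)+w_{ij}$. The $j$th *record* is
$$R_j=\big((w_{ji})_{i\in[M]},\ (v_{ij})_{i\in[M]}\big)\in\mathbb K^{2M}.$$
The mask $w_{ij}$ lies in $R_i$ and the masked value $v_{ij}$ lies in $R_j$, so the two records together reveal $P_j(i)$. Records with $d$ distinct indices therefore *decrypt* any pair $(j,R_j)$: interpolate the $d$ values $v_{ij}-w_{ij}$ and evaluate at $0$ to get $y_j$.

**Headers.** An agnostic learner must handle distributions that contain forged records, so we commit to the true ones. A *type* is a triple $\pi=(q,b,\rho)$, where $b\le\lambda$, $q\le2^b$ is prime, and $\rho\in\{0,1\}^{2\lambda}$. A *tag* is a point $z\in\mathbb F_q^{r+1}$.

To commit to a deck, consider each bit position $k$ of each record $R_j$, and let $a$ be the bit there. Draw uniform strings $\sigma_{jk}\in\{0,1\}^\lambda$ and $\tau_{jk}\in\{0,1\}^{2\lambda}$, and set
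$$u^a_{jk}=G(\sigma_{jk}),\qquad u^{1-a}_{jk}=\tau_{jk}\oplus\rho .$$
The *header* of the deck is $c=\big(\pi,z,(u^0_{jk},u^1_{jk})_{j,k}\big)$.

**Cards.** A *card* is a string that encodes a tuple $(c,j,R,(\sigma_k)_k)$ such that:

- $c$ has the syntax of a header, $j\in[M]$ and $R\in\mathbb K^{2M}$;
- $G(\sigma_k)=u_{jk}^{R[k]}$ for every bit position $k$ of $R$.

We call $j$ the *index* of the card. Whether a string is a card can be checked in polynomial time, and a card has length at least $2^b$. A committed deck comes with $M$ *dealt cards*, namely $(c,j,R_j,(\sigma_{jk})_k)$ for $j\in[M]$.

**Tables.** A *table* of type $\pi$ consists of one committed deck for each tag $z$, each generated from its own block of coins. We write $c_z$, $y_{z,j}$ and $x_{z,j}$ for its headers, labels and dealt cards. The table $T_{\pi,s}$ is the one whose $t$-th coin is $F_s(t\bmod 2^\lambda)$.

A table is *binding* if none of its strings $\tau_{jk}\oplus\rho$ lies in the image of $G$. In a binding table, every card with header $c_z$ and index $j$ contains the true $j$th record of deck $z$.

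**Hypotheses.** For a type $\pi$ and a seed $s$, use the table $T_{\pi,s}$ to define
$$h_{\pi,s}=\{\text{cards with header }c_z\text{ and index }j\ :\ z\in\Gamma_s,\ y_{z,j}=1\}.$$
Given $(\pi,s)$, membership of $x$ can be decided in time $\mathrm{poly}(d,|x|)$. If $x$ is not a card of type $\pi$, we reject. Otherwise $q\le2^b\le|x|$, so there is time to regenerate the table.

Finally, fix $d$ short strings that are not cards, and call them *special points*. Their only role is to make the VC dimension exactly $d$.

**Definition 3.1.** The class $\mathcal H_d$ consists of all sets of special points and all $h_{\pi,s}$ for which $T_{\pi,s}$ is binding.

There are at most $2^{5\lambda}<2^d$ pairs $(\pi,s)$. Hence $|\mathcal H_d|<2^{d+1}$ and $\mathsf{VC}(\mathcal H_d)=d$. It follows that every agnostic learner for $\mathcal H_d$ needs $\Omega(d/\alpha^2)$ examples [SB14]. By Lemma 2.5, an inefficient private learner matches this for constant $\epsilon$, without any public data.

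## 4 Upper Bound

**Theorem 4.1 (Upper bound).** *For every constant $\epsilon\in(0,1]$, Algorithm 1 is an efficient $(\alpha,0.1,\epsilon,0)$-semi-private learner for $\mathcal H_d$ with*
$$n_{\sf pub}=O\!\left(\frac{d^{1+\eta}}{\alpha^{\theta}}\right),\qquad n_{\sf priv}=O\!\left(\frac{d^{1+\eta}\log^3(d/\alpha)}{\epsilon\,\alpha^2}\right).$$
*It does not read the labels of the public examples. In particular, $\mathcal H_d$ is efficiently agnostically learnable from $\tilde O(d^{1+\eta}/\alpha^2)$ examples in total.*

**Proof overview.** The algorithm builds two kinds of candidates and privately selects one. Candidates of the first kind come from list decoding the tags in the public sample. The remaining candidate is a union of disjoint sets called *patches*. The public sample defines the patches, and the private sample decides which to keep.

If list decoding is not guaranteed to find the optimal seed, then the masses of the decks on its curve decay quickly. This decay bounds both the mass that the patches fail to cover and the gain lost by wrongly rejecting patches.

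With $C$ a sufficiently large absolute constant, set
$$\Lambda=160r\lambda,\quad N_0=\big\lceil(160\Lambda/\alpha)^\theta\big\rceil,\quad m=dN_0,\quad L=\ln(1000m),$$
$$n=\left\lceil \frac{Cd\Lambda^2L^3}{\epsilon\alpha^2}\right\rceil,\qquad \xi=3\sqrt{\frac{L}{\epsilon n}} .$$

---

**Algorithm 1.** *Input:* an unlabeled public sample $T_{\sf pub}$ of size $m$, and a private sample split into halves $S_1,S_2$ of size $n$ each.

1. For each type $\pi$ of a card in $T_{\sf pub}$ and each $N\in[N_0]$, apply Lemma 2.7 to the tags of the cards of type $\pi$ among the first $N$ public points. For every listed seed $s$, make $h_{\pi,s}$ a candidate.
2. Make each special point a singleton patch. Then, for each header $c$ of a card in $T_{\sf pub}$:
   - If the public cards with header $c$ have at least $d$ distinct indices, fix $d$ of these cards with distinct indices. Create one patch, consisting of all cards with header $c$ that they decrypt to $1$.
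   - Otherwise, for each index $j$ that occurs, create a patch consisting of all cards with header $c$ and index $j$.
3. For each patch $A$ and label $y$, count the examples of $S_1$ in $A\times\{y\}$ and add independent Laplace noise of scale $2/\epsilon$. Let $\tilde p_y(A)$ be the positive part of the result, divided by $n$.
4. *Accept* $A$ if $\sqrt{\tilde p_1(A)}-\sqrt{\tilde p_0(A)}>2\xi$, and *reject* it otherwise. Make the union $h_0$ of the accepted patches a candidate.
5. Output the candidate selected by the exponential mechanism on $S_2$.

---

**Lemma 4.2 (Testing patches).** *Fix $T_{\sf pub}$. With probability at least $0.98$, every accepted patch has positive gain, and every rejected patch $A$ has $\mathsf{gain}(A)\le6\xi\sqrt{\mu(A)}$.*

*Proof.* There are at most $m+d\le2m$ patches, and so at most $4m$ counts. Each noise variable exceeds $2L/\epsilon$ in absolute value with probability $e^{-L}$. Combine this with (2) and the inequality $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$. Except with probability $12me^{-L}<0.02$, all counts satisfy
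$$\Big|\sqrt{\tilde p_y(A)}-\sqrt{p_y(A)}\Big|\le\sqrt{L/n}+\sqrt{2L/(\epsilon n)}\le\xi .$$
An accepted patch then has $p_1(A)>p_0(A)$. A rejected patch has $\sqrt{p_1(A)}-\sqrt{p_0(A)}\le4\xi$. Multiplying by $\sqrt{p_1(A)}+\sqrt{p_0(A)}\le\sqrt{2\mu(A)}$ gives the claim. ∎

For the next two lemmas, fix $\mathcal D$ and $h=h_{\pi,s}\in\mathcal H_d$. Call the headers $c_z$ of $T_{\pi,s}$ with $z\in\Gamma_s$ *active*. Let $\mu_c$ be the mass of the cards with header $c$, and put
$$\Phi(N)=\sum_{c\text{ active}}\min(1,N\mu_c).$$
We say that $h$ is *exposed* if $\Phi(N)>\Lambda N^{1/(r+1)}$ for some $N\in[N_0]$.

**Lemma 4.3.** *If $h$ is exposed, then it is a candidate with probability at least $0.95$.*

*Proof.* Take $N$ as in the definition, and let $Y$ count the active headers of cards among the first $N$ public points. Since $1-(1-\mu_c)^N\ge\frac12\min(1,N\mu_c)$, we have
$$\mathbb EY>80r\lambda N^{1/(r+1)}\ge80 .$$
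The indicators that make up $Y$ have nonpositive covariances, because $(1-\mu_c-\mu_{c'})^N\le(1-\mu_c)^N(1-\mu_{c'})^N$. Hence $\mathrm{Var}\,Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr[Y\le\mathbb EY/2]\le4/\mathbb EY\le0.05$.

Distinct active headers have distinct tags, all of them in $\Gamma_s$. So when $Y>\mathbb EY/2$, Lemma 2.7 lists $s$. ∎

**Lemma 4.4.** *If $h$ is not exposed, then $\mathsf{gain}(h_0)\ge\mathsf{gain}(h)-\alpha/2$ with probability at least $0.93$.*

*Proof.* We begin with two consequences of not being exposed. Taking $N=N_0$ gives
$$\sum_{c\text{ active}}\min(\mu_c,1/N_0)\le\Lambda N_0^{-1/\theta}\le\alpha/160. \tag{3}$$
Call an active header *heavy* if $\mu_c\ge1/N_0$, and *light* otherwise. By (3), the light headers have total mass at most $\alpha/160$.

Next, let $\mu_{(i)}$ be the $i$th largest mass of a heavy header, and take $N=\lceil1/\mu_{(i)}\rceil\le N_0$. Then
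$$i\le\Phi(N)\le\Lambda\sqrt N\le\Lambda\sqrt{2/\mu_{(i)}} .$$
There are at most $N_0$ heavy headers, so
$$\sum_{c\text{ heavy}}\sqrt{\mu_c}\le\sum_{i\le N_0}\frac{\sqrt2\Lambda}{i}\le\sqrt2\,\Lambda L. \tag{4}$$

Call a card *missed* if the public cards with its header have fewer than $d$ distinct indices, and its own index is not among them. Let $U$ be the mass of the missed cards with active headers.

Fix a header $c$ and any $m+1$ points. At most $d$ of the points can be cards with header $c$ that are missed with respect to the other $m$ points. Indeed, if there is such a point, then $c$ occurs with at most $d$ distinct indices in total, and each such point has an index that occurs only once with $c$. By exchangeability, the expected missed mass with header $c$ is at most $d/(m+1)\le1/N_0$. It is also at most $\mu_c$. Thus (3) gives $\mathbb EU\le\alpha/160$, and $U\le\alpha/8$ with probability at least $0.95$.

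Suppose that this bound and the conclusion of Lemma 4.2 both hold. Since $T_{\pi,s}$ is binding, decryption under an active header is always correct. Therefore every patch is either contained in $h$ or disjoint from it, and every point of $h$ outside the patches is missed. The patches are disjoint and the accepted ones have positive gain, so
$$\mathsf{gain}(h)-\mathsf{gain}(h_0)\le U+\sum_{A\subseteq h\text{ rejected}}\mathsf{gain}(A).$$
Patches with light headers contribute at most $\alpha/160$ to the sum. A heavy header $c$ has at most $d$ patches, which contribute at most $6\xi\sqrt{d\mu_c}$ by Lemma 4.2 and the Cauchy–Schwarz inequality. By (4) and the choice of $n$,
$$\mathsf{gain}(h)-\mathsf{gain}(h_0)\le\frac\alpha8+\frac\alpha{160}+6\xi\sqrt{2d}\,\Lambda L\le\frac\alpha2 .\qquad∎$$

### Proof of the Upper Bound (Theorem 4.1)

*Privacy.* The patches are disjoint and depend only on public data. Changing one example of $S_1$ thus changes the vector of counts by at most $2$ in $\ell_1$ norm, so Step 3 is $(\epsilon,0)$-private. Step 5 is $(\epsilon,0)$-private with respect to $S_2$ for every list of candidates. Each private example is read in only one of these two steps, so the whole algorithm is $(\epsilon,0)$-private.

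*Accuracy.* Let $h^*$ be optimal in $\mathcal H_d$. We claim that with probability at least $0.93$, some candidate has gain at least $\mathsf{gain}(h^*)-\alpha/2$.

- If $h^*=h_{\pi,s}$, this is Lemma 4.3 or Lemma 4.4.
- If $h^*$ is a set of special points, it is a union of at most $d$ patches. Lemma 4.2 and Cauchy–Schwarz then give $\mathsf{gain}(h^*)-\mathsf{gain}(h_0)\le6\xi\sqrt d\le\alpha/2$.

There are at most $2^{5\lambda}+1$ candidates, and they are independent of $S_2$. By Lemma 2.5, Step 5 loses at most another $\alpha/2$, except with probability $0.03$.

*Efficiency.* The sample sizes $m$ and $2n$ satisfy the stated bounds because $\lambda^\theta\le\lambda^2=O(d^\eta)$. In each call to the list decoder, $q$ is at most the length of an input card. Hence the candidates can be listed and evaluated in polynomial time. The hypothesis $h_0$ is described by $T_{\sf pub}$ and the list of accepted patches. ∎

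## 5 Lower Bound

We now show that the exponent $\theta$ in Theorem 4.1 is optimal for efficient learners.

**Theorem 5.1 (Lower bound).** *Assume that one-way functions exist. Let $\mathcal A$ be an efficient learner and let $K$ be a constant. The following holds for all sufficiently large $d$ and all $\alpha$ with $d^{-K}\le\alpha\le2^{-r}/6$. If $\mathcal A$, run with parameters $(d,\alpha)$, is an $\big(\alpha,\frac12,1,\frac1{10n_{\sf priv}}\big)$-semi-private learner for $\mathcal H_d$, then*
$$n_{\sf pub}>\frac{2^{-r}}{720}\cdot\frac d{\alpha^{\theta}} .$$

**Proof overview.** The core is a statement about one truly random deck, with no computational restriction (Lemma 5.2). Suppose that a hypothesis predicts the labels of fresh records. We replace the masked values that the private records can open by random values, one private record at a time. Once all of them are replaced, the labels are unpredictable, because the public records open too few values. On the other hand, no single replacement has much effect, since the hypothesis would otherwise reveal that a particular record was in the sample.

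We then use the efficiency of $\mathcal A$ to pass from $T_{\pi,s}$ to truly random decks whose headers carry no information.

**Lemma 5.2 (Private records do not open a deck).** *Let $I_0\subseteq[M]$ with $|I_0|\le d-3$, and let $i_1,\dots,i_\nu$ be distinct indices outside $I_0$. Draw a random deck. Let $\mathcal B$ be an algorithm that receives the triples $(i,R_i,y_i)$ for $i\in I_0$ as public input and for $i=i_1,\dots,i_\nu$ as private input. Suppose that $\mathcal B$ is $(1,\delta)$-differentially private in its private input and outputs a function $f:[M]\times\mathbb K^{2M}\to\{0,1\}$. Then*
$$\mathbb E\,\bigg|\frac1M\sum_{j\in[M]}(2y_j-1)f(j,R_j)\bigg|\le\frac{d+\nu}M+\frac{1+3\nu}{\sqrt M}+\nu\delta .$$

*Proof.* Let $J=[M]\setminus(I_0\cup\{i_1,\dots,i_\nu\})$. Draw fresh independent uniform values $v'_{ij}\in\mathbb K$. For $j\in J$ and $0\le k\le\nu$, let $R_j^{(k)}$ be $R_j$ with $v_{ij}$ replaced by $v'_{ij}$ for $i=i_1,\dots,i_k$. Define
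$$W_k=\frac1M\sum_{j\in J}(2y_j-1)\,f\big(j,R_j^{(k)}\big).$$
The average in the lemma differs from $W_0$ by at most $(d+\nu)/M$. The lemma therefore follows from the next two claims and the triangle inequality.

**Claim 5.3.** $\mathbb E|W_\nu|\le1/\sqrt M$.

Fix distinct $j,j'\in J$. Consider the tuple consisting of the input and coins of $\mathcal B$, the records $R_j^{(\nu)}$ and $R_{j'}^{(\nu)}$, and the label $y_{j'}$. The pair $(y_j,P_j)$ affects this tuple only through the entries $v_{ij}$ of $R_j^{(\nu)}$ with $i\in I_0\cup J$.

For $i\in J\setminus\{j,j'\}$, the mask $w_{ij}$ occurs nowhere else in the tuple. These entries are therefore uniform, and independent of $(y_j,P_j)$ and of the rest of the tuple. The remaining entries involve $P_j$ only at the points of $I_0\cup\{j,j'\}$. These are at most $d-1$ nonzero points, so the values of $P_j$ there are independent of $P_j(0)=y_j$.

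Hence $y_j$ is independent of the tuple. All cross terms in $\mathbb EW_\nu^2$ thus vanish, which gives $\mathbb EW_\nu^2\le1/M$ and proves the claim.

**Claim 5.4.** $\mathbb E|W_{k-1}-W_k|\le e/\sqrt M+\delta$ *for every* $k\in[\nu]$.

Write $i=i_k$. For any Boolean function $f$ on $[M]\times\mathbb K^{2M}$, let
$$\Delta(f)=\frac1M\sum_{j\in J}(2y_j-1)\Big(f\big(j,R_j^{(k-1)}\big)-f\big(j,R_j^{(k)}\big)\Big)\in[-1,1].$$
For the output $f$ of $\mathcal B$, this equals $W_{k-1}-W_k$. Let $f'$ be the output of $\mathcal B$ when its $k$th private triple is replaced by the fixed triple $(i,\mathbf 0,0)$. Apply (1) for each fixed deck and fixed values $v'$, and then average. This gives
$$\mathbb E|\Delta(f)|\le e\,\mathbb E|\Delta(f')|+\delta .$$

Now condition on all randomness, including the coins of $\mathcal B$, except for the pairs $(w_{ij},v'_{ij})$ with $j\in J$. The mask $w_{ij}$ affects only $R_i$ and $R_j$, and neither record is in the modified input. So $f'$ is fixed under this conditioning.

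The records $R_j^{(k-1)}$ and $R_j^{(k)}$ agree and are fixed, except in one entry, where they hold $v_{ij}$ and $v'_{ij}$ respectively. These values are all independent and uniform. The summands of $\Delta(f')$ are therefore independent, have mean zero and lie in $[-1,1]$. Hence $\mathbb E\Delta(f')^2\le1/M$, which proves the claim and the lemma. ∎

### Proof of Theorem 5.1

Write $n=n_{\sf priv}$, $m=n_{\sf pub}$ and $\delta=1/(10n)$. Suppose that the theorem fails for infinitely many $d$, each with some $\alpha$ in the stated range. All asymptotics below are along this sequence.

**Parameters.** Since $(6\alpha)^{-1/r}\ge2$, Bertrand's postulate gives a prime $q$ with
$$\tfrac12(6\alpha)^{-1/r}\le q\le(6\alpha)^{-1/r}.$$
This choice and the assumed bound on $m$ imply
$$\alpha\le q^{-r}/6,\qquad m\le dq^{r+1}/10. \tag{5}$$
Let $b$ be the least integer for which $M=2^b-1\ge\big((n+m+d)/\alpha\big)^4$. Then $q\le M=\mathrm{poly}(d)$. For large $d$ we thus have $b\le\lambda$, and a table uses $\mathrm{poly}(d)<2^\lambda$ coins.

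**The experiment.** Choose $\rho$ uniformly and generate a table of type $\pi=(q,b,\rho)$. Let $\mathcal D$ be uniform over all $q^{r+1}M$ labeled dealt cards $(x_{z,j},y_{z,j})$. Run $\mathcal A$ on samples from $\mathcal D$ to obtain $\hat h$, and let $\mathcal E$ be the event that
$$\mathsf{gain}(\hat h)\ge q^{-r}/6 .$$
We consider three ways to generate the table.

- **World 0.** The table is $T_{\pi,s}$ for a uniform seed $s$.
- **World 1.** The table uses truly random coins.
- **World 2.** As in World 1, but each string $\tau_{jk}\oplus\rho$ in the headers is replaced by $G(\sigma'_{jk})$ for a fresh uniform $\sigma'_{jk}$.

The experiment uses only the labeled cards, and never refers to $s$ or $\Gamma_s$. The support of $\mathcal D$ has polynomial size and $\mathcal A$ is efficient. A circuit of size $\mathrm{poly}(d)=\mathrm{poly}(\lambda)$ can therefore run the experiment and decide $\mathcal E$. The security of $F$ and of $G$, in that order, gives
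$$\Pr_0[\mathcal E]\le\Pr_1[\mathcal E]+o(1)\le\Pr_2[\mathcal E]+o(1). \tag{6}$$

**The event is likely in World 0.** The strings $\tau_{jk}$ do not depend on $\rho$, so each $\tau_{jk}\oplus\rho$ lies in the image of $G$ with probability at most $2^{-\lambda}$. By a union bound, the table is binding with probability $1-o(1)$.

Call a table *balanced* if every deck has at least $M/3$ labels equal to $1$. In World 1 this fails with probability at most $q^{r+1}e^{-M/18}=o(1)$, by Hoeffding's inequality. Balance can be tested efficiently, so it also holds with probability $1-o(1)$ in World 0.

If the table is binding and balanced, then $h_{\pi,s}\in\mathcal H_d$ and
$$\mathsf{gain}(h_{\pi,s})=\frac1{q^{r+1}M}\sum_{z\in\Gamma_s}\sum_{j\in[M]}y_{z,j}\ge\frac{q^{-r}}3 .$$
The accuracy of $\mathcal A$ and (5) now give
$$\Pr_0[\mathcal E]\ge\tfrac12-o(1). \tag{7}$$

**The event is unlikely in World 2.** This world can equivalently be sampled as follows. For every bit position, draw two uniform strings $\sigma^0,\sigma^1$, independently of the decks. Put $(G(\sigma^0),G(\sigma^1))$ in the header, and put $\sigma^a$ on the dealt card if the bit equals $a$. Once $\rho$ and all these strings are fixed, we have
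$$x_{z,j}=\psi_z(j,R_{z,j}),$$
where $R_{z,j}$ is the $j$th record of deck $z$ and $\psi_z$ is a fixed map defined on all of $[M]\times\mathbb K^{2M}$. The decks remain independent random decks.

The gain of $\hat h$ is the average over all tags $z$ of
$$\mathsf{gain}_z=\frac1M\sum_{j\in[M]}(2y_{z,j}-1)\,\hat h(x_{z,j})\in[-1,1].$$

The positions $(z,j)$ of the sampled examples are independent of the table. They are all distinct except with probability $(n+m)^2/M=o(\alpha)$. Call a tag *crowded* if at least $d-2$ public examples have that tag. By (5), a given tag is crowded with probability at most
$$\binom m{d-2}q^{-(r+1)(d-2)}\le\left(\frac{ed}{10(d-2)}\right)^{d-2}\le2^{-(d-2)}=o(\alpha).$$

Condition on any choice of distinct positions. Let $z$ be a tag that is not crowded, and let $\nu_z$ be its number of private examples. Condition further on $\rho$, on all strings $\sigma^0,\sigma^1$, and on the other decks. Define an algorithm $\mathcal B$ as follows. It converts each input triple $(i,R,y)$ into the example $(\psi_z(i,R),y)$, fills in the examples from the other decks, runs $\mathcal A$, and outputs $\hat h\circ\psi_z$. This algorithm is $(1,\delta)$-private in its private input. Lemma 5.2 and the choice of $M$ give, uniformly over the conditioning,
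$$\mathbb E|\mathsf{gain}_z|\le\frac{d+n}M+\frac{1+3n}{\sqrt M}+\nu_z\delta=o(\alpha)+\nu_z\delta .$$

For crowded tags, and when positions repeat, we use $|\mathsf{gain}_z|\le1$. Averaging over $z$ and using $\sum_z\nu_z=n$, $q\ge2$ and (5), we obtain
$$\mathbb E|\mathsf{gain}(\hat h)|\le o(\alpha)+\frac{n\delta}{q^{r+1}}\le\Big(\frac1{20}+o(1)\Big)q^{-r}.$$
By Markov's inequality, $\Pr_2[\mathcal E]\le0.3+o(1)$. This contradicts (6) and (7). ∎

**Remark 5.5 (Length of the examples).** The family $(\mathcal H_d)$ does not depend on the learner, but the hard distribution does. Its examples have length polynomial in $d$, $1/\alpha$ and the sample sizes. Theorem 5.1 therefore does not cover learners whose private sample size may be an arbitrary polynomial in the length of the examples. We leave that case open.

**Remark 5.6 (The factor $d^\eta$).** The proofs need only that $F$ and $G$ fool circuits of size $\mathrm{poly}(d)$, that $2^\lambda$ is superpolynomial in $d$, and that $5\lambda<d$. With subexponentially secure $F$ and $G$, one can take $\lambda=\mathrm{polylog}(d)$. The bounds on $n_{\sf pub}$ in Theorems 4.1 and 5.1 then match up to a factor of $\mathrm{polylog}(d)$.
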